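\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{Dynamic programming without a terminal condition for discrete-time optimal switching problems with signed switching costs}}
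\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time optimal switching with signed costs on an infinite horizon, in an arbitrary filtration and with no discounting, summability, growth or ergodicity condition. The modes form a compact metric space and the data are continuous in the modes. We prove that the dynamic programming recursion always has a solution, both for expected reward with data integrable at each date, and for any conditional risk mapping with data bounded and equicontinuous at each date. For finitely many modes and adapted data, the associated Snell envelope system is solvable if and only if no loop of switches has negative cost. For expected reward, one strategy is optimal for all horizons at once up to a boundary term, which under the triangle inequality is the cost of one switch. For risk mappings a similar bound holds for rewards in excess of a benchmark, which cannot be omitted. A Markov model whose data grow arbitrarily slowly may have no Markov solution.
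\end{abstract}

\noindent\textbf{MSC2020 Classification:} 93E20, 60G40, 90C39, 91G70.

\noindent\textbf{Key words:} optimal switching, infinite horizon, Snell envelope, risk mappings, finite optimality.

\section{Introduction}
Martyr \cite{M16} solved the finite-horizon optimal switching problem in discrete time with signed switching costs. An explicit backward induction produces a system of coupled Snell envelopes, and this system gives the value and an optimal strategy. A backward induction needs a date at which to start. The infinite-horizon versions that we know of replace this date by a hypothesis which makes the remote future either negligible or statistically regular. We show that the recursion can be solved without any hypothesis of this kind.

\subsection{Literature review}
Theorems 4.1 and 5.2 of \cite{M16} assume finitely many modes, adapted square-integrable data and a strict triangle inequality for the costs. Their continuous-time counterparts are in \cite{DHP,M16b}.

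The closest work to ours is by Martyr, Moriarty and Perninge \cite{MMP}. They treat finitely many modes, bounded non-adapted costs and general conditional risk mappings, and their explicit recursion needs no triangle inequality. On the infinite horizon they assume that the data at time $t$ are bounded by constants $k_t$ with $\sum_t k_t<\infty$ (their Assumption 3.3). This excludes, for instance, a constant nonzero switching cost.

Undiscounted problems have been studied in ergodic Markov models. Yushkevich \cite{Y01} treats two modes and a positive recurrent countable chain, and \cite{YG} extends this to Borel state spaces. Diffusion models are treated in \cite{BCP}. For deterministic systems, solutions without a terminal condition are the subject of max-plus potential theory \cite{AGW}. They are related to the finite optimality of Halkin \cite{Halkin}. Value processes that are consistent across all horizons also appear in finance as forward performance criteria \cite{MZ}.

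\subsection{Aim and results}
Our standing hypothesis, Assumption~\ref{ass}, concerns each date separately. For finitely many modes it asks only that the data be integrable (for expected reward) or bounded (for risk mappings). Compact metric spaces of modes are allowed under a continuity condition. We prove the following.
\begin{enumerate}
\item The recursion has a solution on the infinite horizon (Theorem~\ref{thm:main}). This is the main result. It removes the summability assumption of \cite{MMP} from the existence question, for the same class of risk mappings.
\item For finitely many modes and adapted data, the Snell envelope system of \cite{M16} is solvable, on a finite or infinite horizon, exactly when no loop has negative cost (Theorem~\ref{thm:snell}).
\item For expected reward, the strategies obtained from solutions are exactly those which are optimal at every horizon up to an explicit boundary term (Theorem~\ref{thm:char}).
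\item For expected reward, the relative values computed by backward induction approach the set of solutions almost surely, uniformly in the terminal reward (Theorem~\ref{thm:conv}).
\end{enumerate}
Solutions need not be unique. Section~\ref{sec:limits} gives four examples that limit further improvement.

The difficulty is that one cannot simply let the horizon tend to infinity. Take two modes, no running reward, unit costs and terminal reward $(0,\epsilon_n)$ at horizon $n$, where the $\epsilon_n$ are independent symmetric signs known at time $0$. The difference of the two values at time $0$ is $\epsilon_n$, so no subsequence converges in probability. In general, weak limits do not pass through a maximum. Fatou's lemma in several dimensions \cite{Artstein,BES} is designed for such situations, but it requires linear expectations and finite dimension.

We instead construct a minimal invariant family of sets of random functions and apply the abstract Mittag-Leffler theorem \cite{Bourbaki}. Several ingredients are classical: iteration of sets of continuation values \cite{APS}, decomposable sets \cite{HU}, random subsequences \cite{KS} and the ordering principle of \cite{BB}. We prove the forms that we need.

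\section{Discrete-time optimal switching}
\subsection{Definitions}
\subsubsection{Probabilistic setup.}
Fix a probability space $(\Omega,\F,\PP)$ with an arbitrary filtration $(\F_t)_{t\ge0}$. Relations between random variables hold almost surely (a.s.). Rewards are evaluated by maps $\rho_t\colon L^p(\F)\to L^p(\F_t)$, and we consider two cases.
\begin{itemize}
\item[(E)] \emph{Expectation}: $p=1$ and $\rho_t=\E[\,\cdot\,|\F_t]$.
\item[(R)] \emph{Risk mappings}: $p=\infty$, $\rho_t$ is nondecreasing, $\rho_t(0)=0$, and $\rho_t(U+Z)=\rho_t(U)+Z$ for $Z\in L^\infty(\F_t)$.
\end{itemize}
Case (R) is the class of \cite{MMP}, with signs reversed because we maximise. Neither concavity nor continuity under a.s.\ convergence is required.

\subsubsection{Optimal switching definitions.}
The modes form a nonempty compact metric space $\I$, for example a finite set. For a compact metric space $A$, let $C(A)$ be the space of continuous real functions with the supremum norm $\|\cdot\|$. At time $t$ the running reward $\Psi(t)=(\Psi_i(t))$ is a random element of $C(\I)$. The switching cost $\gamma(t)=(\gamma_{i,j}(t))$ is a random element of $C(\I^2)$ with $\gamma_{i,i}(t)=0$. Costs may have either sign, and the data need not be adapted. Put
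\[
g_t(i,j)=\Psi_j(t)-\gamma_{i,j}(t).
\]

\begin{definition}
A strategy starting at time $t$ in mode $i$ is a sequence $\xi=(\xi_s)_{s\ge t-1}$ of $\I$-valued random variables such that $\xi_{t-1}=i$ and $\xi_s$ is $\F_s$-measurable for $s\ge t$. The set of these strategies is $\U_{t,i}$.
\end{definition}
For finite $\I$, the sequence $\xi$ is the mode indicator of a switching control in the sense of \cite{M16}.

\subsection{The optimal switching problem}
For a horizon $n$ and a terminal reward $\Gamma=(\Gamma^i)_{i\in\I}$, the performance of $\xi\in\U_{t,i}$ is defined by
\begin{equation}\label{eq:J}
J_{n,n}(\xi;\Gamma)=\Gamma^{\xi_{n-1}},\qquad
J_{s,n}(\xi;\Gamma)=\rho_s\bigl(g_s(\xi_{s-1},\xi_s)+J_{s+1,n}(\xi;\Gamma)\bigr),\quad t\le s<n.
\end{equation}
The finite-horizon problem is to maximise $J_{t,n}(\xi;\Gamma)$. For $\xi\in\U_{0,i}$ write
\[
R_n(\xi)=\sum_{s=0}^{n-1}g_s(\xi_{s-1},\xi_s).
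\]
In case (E) we have $J_{0,n}(\xi;\Gamma)=\E[R_n(\xi)+\Gamma^{\xi_{n-1}}|\F_0]$. These quantities need not converge as $n\to\infty$, so we look for one strategy that performs well for every $n$.

\subsection{Notation, conventions and assumptions}
Let $\X(A)$ be the vector space of random elements $X$ of $C(A)$ such that
\begin{itemize}
\item in case (E), $\E\|X\|<\infty$;
\item in case (R), $X$ lies a.s.\ in some non-random compact subset of $C(A)$.
\end{itemize}
For finite $A$ this says that each coordinate is in $L^p$. Let $\X_t(A)$ consist of the $\F_t$-measurable elements of $\X(A)$, and put $\X_t=\X_t(\I)$. Terminal rewards at time $n$ are taken from $\X_n$.

Scalars are identified with constant functions of the mode. We fix a mode $o$ and write $[Y]=Y-Y^o$ for the \emph{relative values} of $Y=(Y^i)_{i\in\I}$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
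For each $t\ge0$, $\Psi(t)\in\X(\I)$ and $\gamma(t)\in\X(\I^2)$.
\end{assumption}

\section{Snell envelopes and the dynamic programming operator}
We need one standard fact about optimal stopping \cite{Neveu}.

\begin{proposition}\label{prop:snell}
Let $(U_t)_{t\le n}$ be adapted and integrable. The process $Z_t=\esssup_{t\le\tau\le n}\E[U_\tau|\F_t]$, where $\tau$ ranges over stopping times, is the unique solution of $Z_n=U_n$ and $Z_t=U_t\vee\E[Z_{t+1}|\F_t]$, $t<n$.
\end{proposition}

By Lemma~\ref{lem:version} in the appendix, $\rho_t$ acts coordinatewise as a map from $\X(A)$ to $\X_t(A)$. For $Y\in\X_{t+1}$ we may therefore define $Q_tY\in\X_t(\I^2)$ and $B_tY\in\X_t$ by
\[
(Q_tY)(i,j)=\rho_t\bigl(g_t(i,j)+Y^j\bigr),\qquad (B_tY)^i=\max_{j\in\I}\,(Q_tY)(i,j).
\]
The dynamic programming recursion is
\begin{equation}\label{eq:DP}
Y_t=B_tY_{t+1}.
\end{equation}
A \emph{global solution} is a sequence $Y_t\in\X_t$ satisfying \eqref{eq:DP} for all $t\ge0$.

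Define $\delta_t\in\X_t(\I^2)$ and $D_t\in L^p(\F_t)$ by
\[
\delta_t(i,j)=
\begin{cases}
\max_k\E[\gamma_{i,k}(t)-\gamma_{j,k}(t)|\F_t]&\text{in case (E)},\\
\max_{c\in G_t}\max_k\,(c_{i,k}-c_{j,k})&\text{in case (R)},
\end{cases}
\qquad D_t=\|\delta_t\|,
\]
where $G_t$ is the compact support of the law of $\gamma(t)$. The function $\delta_t$ vanishes on the diagonal, and it is non-random in case (R). In case (E), the triangle inequality $\gamma_{i,k}\le\gamma_{i,j}+\gamma_{j,k}$ would give $\delta_t(i,j)=\E[\gamma_{i,j}(t)|\F_t]$, the cost of one switch.

\begin{lemma}\label{lem:B}
The operator $B_t$ is nondecreasing. For $Y,Y'\in\X_{t+1}$ it has the following properties.
\begin{enumerate}
\item[(i)] $B_t(Y+Z)=B_tY+Z$ for scalar $Z\in L^p(\F_t)$. In case (E), $B_t(Y+Z)=B_tY+\E[Z|\F_t]$ for scalar $Z\in L^1(\F_{t+1})$.
\item[(ii)] If $\|Y-Y'\|\le\varepsilon$ for a constant $\varepsilon$, then $\|B_tY-B_tY'\|\le\varepsilon$. In case (E), $\|B_tY-B_tY'\|\le\E[\|Y-Y'\|\,|\F_t]$.
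\item[(iii)] If $Y=Y'$ on $F\in\F_t$, then $B_tY=B_tY'$ on $F$.
\item[(iv)] $(B_tY)^j-(B_tY)^i\le\delta_t(i,j)$ for all $i,j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity and (i)--(iii) hold for each coordinate of $Q_tY$, by the properties of $\rho_t$ and Lemma~\ref{lem:version}(i). They hold for all coordinates simultaneously by continuity, and are preserved by the maximum. In the same way $(Q_tY)(j,k)\le(Q_tY)(i,k)+\delta_t(i,j)$, which gives (iv).
\end{proof}

\section{The verification theorem}
This section describes what a solution of \eqref{eq:DP} provides. Global solutions are constructed in Section~\ref{sec:exist}.

A strategy $\xi$ is \emph{greedy for $Y$ at time $s$} if $\xi_s$ maximises $(Q_sY_{s+1})(\xi_{s-1},\cdot)$. It is \emph{greedy} if this holds at all times under consideration. The measurable maximum theorem gives a Borel map from $C(\I)$ to $\I$ that selects a maximiser. Hence greedy strategies exist from every initial condition.

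\begin{theorem}[Verification]\label{thm:ver}
Let $Y_s\in\X_s$, $t\le s\le n$, satisfy \eqref{eq:DP} at times $t,\dots,n-1$. For $\xi\in\U_{t,i}$ and $t\le s\le n$,
\begin{equation}\label{eq:ver}
J_{s,n}(\xi;Y_n)\le Y_s^{\xi_{s-1}},
\end{equation}
with equality if $\xi$ is greedy at times $s,\dots,n-1$. In particular $Y^i_t=\esssup_{\xi\in\U_{t,i}}J_{t,n}(\xi;Y_n)$, and greedy strategies attain the supremum.
\end{theorem}
\begin{proof}
This is the usual induction; compare \cite[Theorem 2.3]{MMP}. Equality holds for $s=n$. If \eqref{eq:ver} holds at $s+1$, then monotonicity and Lemma~\ref{lem:version}(iii) give
\[
J_{s,n}(\xi;Y_n)\le\rho_s\bigl(g_s(\xi_{s-1},\xi_s)+Y_{s+1}^{\xi_s}\bigr)=(Q_sY_{s+1})(\xi_{s-1},\xi_s)\le Y_s^{\xi_{s-1}}.
\]
Both inequalities are equalities if $\xi$ is greedy from time $s$ on.
\end{proof}

For expected reward the auxiliary terminal reward $Y_n$ can be eliminated, and there is a converse. Property (c) below is finite optimality \cite{Halkin}. The proof of the converse adapts the construction of Busemann functions, used for deterministic control in \cite{AGW}.

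\begin{theorem}\label{thm:char}
In case (E), the following are equivalent for $\xi^*\in\U_{0,i}$.
\begin{enumerate}
\item[(a)] $\xi^*$ is greedy for some global solution.
\item[(b)] For all $n\ge1$ and $\xi\in\U_{0,i}$,
\[
\E\bigl[R_n(\xi)-\delta_n(\xi_{n-1},\xi^*_{n-1})\bigr]\le\E R_n(\xi^*).
\]
\item[(c)] For all $n\ge1$ and $\xi\in\U_{0,i}$ with $\xi_{n-1}=\xi^*_{n-1}$, we have $\E R_n(\xi)\le\E R_n(\xi^*)$.
\end{enumerate}
If these hold, the data are adapted and $\sum_{n\ge1}n^{-2}\E D_n^2<\infty$, then every $\xi\in\U_{0,i}$ also satisfies $\limsup_n(R_n(\xi)-R_n(\xi^*))/n\le0$ a.s.
\end{theorem}
\begin{proof}
If $\xi^*$ is greedy for $Y$, Theorem~\ref{thm:ver} gives
\[
\E\bigl[R_n(\xi)+Y_n^{\xi_{n-1}}\bigr]\le\E Y_0^i=\E\bigl[R_n(\xi^*)+Y_n^{\xi^*_{n-1}}\bigr].
\]
Since $Y_n=B_nY_{n+1}$, Lemma~\ref{lem:B}(iv) yields (b). Also (b) implies (c), because $\delta_n$ vanishes on the diagonal.

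Assume (c). Replacing $g_t$ by $\E[g_t|\F_t]$ changes neither $Q_t$ nor $\E R_n(\xi)$, so we may suppose the data adapted. Write $R_t^*=R_t(\xi^*)$ and define $\Gamma_n\in\X_n$ and $Y_{t,n}\in\X_t$ by
\[
\Gamma_n^j=g_n(j,\xi_n^*)-R^*_{n+1},\qquad Y_{t,n}=B_t\cdots B_{n-1}\Gamma_n,\quad t\le n.
\]
Then $\Gamma_n^{\xi^*_{n-1}}=-R_n^*$. Choosing the mode $\xi_n^*$ in the maximum shows that $B_n\Gamma_{n+1}\ge\Gamma_n$. Thus $Y_{t,n}$ is nondecreasing in $n$.

We claim that
\begin{equation}\label{eq:ray}
Y_{t,n}^{\xi^*_{t-1}}=-R_t^*.
\end{equation}
The inequality $\ge$ is \eqref{eq:ver} for $\xi^*$. Let $\xi$ agree with $\xi^*$ before time $t$, be greedy for $Y_{\cdot,n}$ at times $t,\dots,n-1$, and satisfy $\xi_n=\xi_n^*$. By Theorem~\ref{thm:ver} and (c),
\[
\E\bigl[R_t^*+Y_{t,n}^{\xi^*_{t-1}}\bigr]=\E\bigl[R_n(\xi)+\Gamma_n^{\xi_{n-1}}\bigr]=\E\bigl[R_{n+1}(\xi)-R_{n+1}^*\bigr]\le0.
\]
This proves \eqref{eq:ray}.

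By \eqref{eq:ray} and Lemma~\ref{lem:B}(iv), the functions $Y_{t,n}$, $n>t$, are a.s.\ equicontinuous and bounded by $|R_t^*|+D_t$. They therefore increase to some $Y_t\in\X_t$, with $\E\|Y_{t,n}-Y_t\|\to0$. By Lemma~\ref{lem:B}(ii), $Y$ is a global solution. Finally \eqref{eq:ray} gives
\[
(Q_tY_{t+1})(\xi^*_{t-1},\xi^*_t)=g_t(\xi^*_{t-1},\xi^*_t)-R^*_{t+1}=Y_t^{\xi^*_{t-1}},
\]
which is (a).

For the last assertion put $W_s=Y_s^{\xi_{s-1}}-Y_s^{\xi^*_{s-1}}$, so that $W_0=0$ and $|W_s|\le D_s$. The recursion gives
\[
R_n(\xi)-R_n(\xi^*)\le-W_n+\sum_{s<n}\bigl(W_{s+1}-\E[W_{s+1}|\F_s]\bigr).
\]
The moment condition implies $D_n/n\to0$ a.s. It also makes the sum $o(n)$ a.s., by the strong law for square-integrable martingales.
\end{proof}

\section{Existence of the optimal processes}\label{sec:exist}
\subsection{Backward recursions without a terminal condition}
In this subsection $(S,e)$ is a complete separable metric space with $e\le1$, and $(x_k)_{k\ge1}$ is dense in $S$. Let $\mathcal L_t$ be the space of $\F_t$-measurable $S$-valued random variables, modulo null sets. It is complete for the \emph{uniform} metric
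\[
d(H,H')=\|e(H,H')\|_{L^\infty}.
\]
Closure, continuity and density refer to this metric.

A set $\A\subset\mathcal L_t$ is \emph{stable} if it is closed under countable pasting. That is, whenever $H_n\in\A$ and $(F_n)$ is a countable $\F_t$-partition of $\Omega$, the variable equal to $H_n$ on each $F_n$ belongs to $\A$. The closure of a stable set is stable, since $\varepsilon$-approximations can be pasted.

\begin{definition}
A set $\A\subset\mathcal L_t$ is \emph{$\F_t$-compact} if it is nonempty, closed and stable, and for every sequence $(H_n)$ in $\A$ the set $\{H_n(\omega):n\ge1\}$ is a.s.\ totally bounded.
\end{definition}

Such a set is usually not compact for $d$, or even for convergence in probability. The next lemma gives two substitutes for compactness. Put
\[
r_k(\A)=\essinf_{H\in\A}e(H,x_k),\qquad \varphi(\A)=\sum_{k\ge1}2^{-k}\,\E\,r_k(\A)\in[0,1].
\]

\begin{lemma}\label{lem:compact}
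\begin{enumerate}
\item[(i)] Let $\A^1\supset\A^2\supset\cdots$ be $\F_t$-compact and let $H_n\in\A^n$. Some $H\in\bigcap_n\A^n$ is a.s.\ a cluster point of $(H_n)$. In particular $\bigcap_n\A^n$ is $\F_t$-compact.
\item[(ii)] If $\B\subset\A$ are $\F_t$-compact, then $\varphi(\B)\ge\varphi(\A)$, with equality only if $\B=\A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The event on which $\{H_n\}$ is totally bounded belongs to $\F_t$ and has probability one. On this event let $N_0=\{1,2,\dots\}$. Given the infinite set $N_{l-1}$, let $k_l$ be the least index for which
\[
N_l=\{n\in N_{l-1}:e(H_n,x_{k_l})<2^{-l}\}
\]
is infinite. Such an index exists by total boundedness. Let $n_l$ be the least element of $N_l$ with $n_l\ge l$.

The indices $n_l$ are $\F_t$-measurable, so $H_{n_l}\in\A^l$ by stability. For $l'\ge l$ we have $d(H_{n_l},H_{n_{l'}})\le2^{1-l}$. The limit of this Cauchy sequence lies in every $\A^l$ and is a.s.\ a cluster point of $(H_n)$.

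(ii) Clearly $r_k(\B)\ge r_k(\A)$. If $\varphi(\B)=\varphi(\A)$, then $r_k(\B)=r_k(\A)$ for all $k$. Fix $H\in\A$ and $\varepsilon>0$. An essential infimum is the infimum over a countable subfamily. By pasting we therefore find $H_k\in\B$ with
\[
e(H_k,x_k)\le r_k(\B)+\varepsilon\le e(H,x_k)+\varepsilon.
\]
Paste the $H_k$ according to the first $k$ for which $e(H,x_k)\le\varepsilon$. The result is an element of $\B$ within distance $3\varepsilon$ of $H$. Since $\B$ is closed, $H\in\B$.
\end{proof}

The following is the Mittag-Leffler theorem \cite[Chapter II, \S3.5]{Bourbaki}.

\begin{lemma}\label{lem:ML}
Let $M_t$, $t\ge0$, be complete metric spaces, and let $\Phi_t\colon M_{t+1}\to M_t$ be continuous with dense range. For any $t_0\ge0$, $u\in M_{t_0}$ and $\varepsilon>0$, there are $H_t\in M_t$ with $H_t=\Phi_tH_{t+1}$ for all $t$ and $d(H_{t_0},u)\le\varepsilon$.
\end{lemma}
\begin{proof}
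Write $\Phi_{t,n}=\Phi_t\cdots\Phi_{n-1}$, with $\Phi_{n,n}$ the identity, and put $u_{t_0}=u$. Given $u_n$, choose $u_{n+1}$ with $\Phi_nu_{n+1}$ so close to $u_n$ that
\[
d(\Phi_{t,n+1}u_{n+1},\Phi_{t,n}u_n)\le\varepsilon2^{-n-1},\qquad 0\le t\le n.
\]
The limits $H_t=\lim_n\Phi_{t,n}u_n$ exist and have the required properties.
\end{proof}

A map $\Phi_t$ from a subset of $\mathcal L_{t+1}$ to $\mathcal L_t$ is \emph{local} if $H=H'$ on $F\in\F_t$ implies $\Phi_tH=\Phi_tH'$ on $F$. Since $\F_t\subset\F_{t+1}$, a local map sends stable sets to stable sets.

\begin{theorem}\label{thm:abstract}
For $t\ge0$, let $\K_t$ be $\F_t$-compact and let $\Phi_t\colon\K_{t+1}\to\K_t$ be local and continuous. Then there are $H_t\in\K_t$ with $H_t=\Phi_tH_{t+1}$ for all $t\ge0$.
\end{theorem}
\begin{proof}
Call $\A=(\A_t)_{t\ge0}$ an \emph{invariant family} if each $\A_t\subset\K_t$ is $\F_t$-compact and $\Phi_t\A_{t+1}\subset\A_t$. Order such families by inclusion at every $t$, and put
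\[
\bar\varphi(\A)=\sum_{t\ge0}2^{-t}\varphi(\A_t)\le2.
\]

\paragraph{Step 1: there is a minimal invariant family.}
Start with $\A^1=(\K_t)$. Given $\A^n$, choose an invariant family $\A^{n+1}\subset\A^n$ with
\[
\bar\varphi(\A^{n+1})\ge\sup\{\bar\varphi(\B):\B\subset\A^n\text{ invariant}\}-1/n.
\]
By Lemma~\ref{lem:compact}(i), the sets $\A_t=\bigcap_n\A_t^n$ form an invariant family. If $\B\subset\A$ is invariant, then for every $n$,
\[
\bar\varphi(\B)\le\bar\varphi(\A^{n+1})+1/n\le\bar\varphi(\A)+1/n.
\]
Lemma~\ref{lem:compact}(ii) now gives $\B=\A$.

\paragraph{Step 2: on this family the maps have dense range.}
Let $\B_t$ be the closure of $\Phi_t\A_{t+1}$. It is nonempty, closed, stable and contained in $\A_t$, so it is $\F_t$-compact. Moreover
\[
\Phi_t\B_{t+1}\subset\Phi_t\A_{t+1}\subset\B_t.
\]
Thus $\B$ is invariant, and $\B=\A$ by Step 1. The conclusion follows from Lemma~\ref{lem:ML} with $M_t=\A_t$.
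\end{proof}

When $S$ has two points and the filtration is purely atomic, Theorem~\ref{thm:abstract} concerns consistent labellings of a tree. For that situation compare \cite{RRM}.

\subsection{Global solutions}
Take $S=C(\I)$ with $e(f,f')=\|f-f'\|\wedge1$, and define
\begin{equation}\label{eq:K}
\K_t=\bigl\{H\in\mathcal L_t:H^o=0,\ H^j-H^i\le\delta_t(i,j)\text{ for all }i,j\bigr\},\qquad\Phi_tH=[B_tH].
\end{equation}

\begin{theorem}[Existence]\label{thm:main}
Under Assumption~\ref{ass}, in both cases (E) and (R), there are $H_t\in\K_t$ and scalars $b_t\in L^p(\F_t)$ such that
\[
H_t^i+b_t=\max_{j\in\I}\rho_t\bigl(\Psi_j(t)-\gamma_{i,j}(t)+H_{t+1}^j\bigr),\qquad t\ge0,\ i\in\I.
\]
With $\Lambda_t=\sum_{s<t}b_s$, the process $Y_t=H_t-\Lambda_t$ is a global solution. Any $\xi^*\in\U_{0,i}$ that is greedy for $Y$ satisfies, for all $n\ge1$ and $\xi\in\U_{0,i}$,
\begin{align}
\E R_n(\xi)&\le\E R_n(\xi^*)+\E D_n&&\text{in case (E)},\label{eq:regE}\\
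J_{0,n}(\xi;-\Lambda_n)-D_n\le H_0^i&\le J_{0,n}(\xi^*;-\Lambda_n)+D_n&&\text{in case (R)}.\label{eq:regR}
\end{align}
\end{theorem}
\begin{proof}
The function $\delta_t$ is continuous and vanishes on the diagonal. By the Arzel\`a--Ascoli theorem, the constraints in \eqref{eq:K} define for almost every $\omega$ a compact subset of $C(\I)$, bounded in norm by $D_t$. This set is non-random in case (R). Hence $\K_t\subset\X_t$ in both cases.

The set $\K_t$ is closed and stable. By Lemma~\ref{lem:B}(iv) it contains $[B_tY]$ for every $Y\in\X_{t+1}$. It is therefore $\F_t$-compact, and $\Phi_t$ maps $\K_{t+1}$ into it. By Lemma~\ref{lem:B}(ii) and (iii), $\Phi_t$ is $2$-Lipschitz and local.

Theorem~\ref{thm:abstract} provides $H_t\in\K_t$ with $H_t=[B_tH_{t+1}]$. Put $b_t=(B_tH_{t+1})^o$. Since $\Lambda_{t+1}$ is $\F_t$-measurable, Lemma~\ref{lem:B}(i) gives
\[
B_tY_{t+1}=H_t+b_t-\Lambda_{t+1}=Y_t.
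\]
Inequality \eqref{eq:regE} follows from Theorem~\ref{thm:char}(b). In case (R), $D_n$ is a constant and $\|Y_n+\Lambda_n\|\le D_n$. Replacing the terminal reward $Y_n$ by $-\Lambda_n$ thus changes $J_{0,n}$ by at most $D_n$, and \eqref{eq:regR} follows from Theorem~\ref{thm:ver}.
\end{proof}

\begin{remark}
By translation invariance, $J_{0,n}(\xi;-\Lambda_n)$ is the performance of $\xi$ with running rewards $\Psi(t)-b_t$ and no terminal reward. The benchmark $b_t$ depends on neither the strategy nor the horizon. It plays the role of the optimal gain in average-reward theory.
\end{remark}

\begin{remark}
In the setting of \cite{MMP}, $\I$ is finite and $\|g_t\|\le k_t$ with $\sum_tk_t<\infty$. Theorem~\ref{thm:abstract} then also applies to $B_t$ itself, on the sets $\{Y\in\mathcal L_t:\|Y\|\le\sum_{s\ge t}k_s\}$. This recovers their solution vanishing at infinity.
\end{remark}

\subsection{The Snell envelope system}
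Let $\I$ be finite with at least two elements, let the data be adapted, and let $1\le T\le\infty$. If $T<\infty$, prescribe $Y_T=\Gamma\in\X_T$. Consider the system, for $Y_t\in\X_t$,
\begin{equation}\label{eq:implicit}
Y_t^i=\bigl(\Psi_i(t)+\rho_t(Y^i_{t+1})\bigr)\vee\max_{j\ne i}\bigl\{Y_t^j-\gamma_{i,j}(t)\bigr\},\qquad t<T.
\end{equation}
In case (E), Proposition~\ref{prop:snell} shows that \eqref{eq:implicit} holds if and only if, for all integers $0\le t\le n\le T$,
\[
Y_t^i=\esssup_{t\le\tau\le n}\E\Bigl[\sum_{s=t}^{\tau-1}\Psi_i(s)+Y_n^i\one_{\{\tau=n\}}+\max_{j\ne i}\bigl\{Y_\tau^j-\gamma_{i,j}(\tau)\bigr\}\one_{\{\tau<n\}}\Bigm|\F_t\Bigr].
\]
For $n=T<\infty$ this is the system of \cite{M16}.

The cost of a path of modes at time $t$ is the sum of the $\gamma_{i,j}(t)$ along it. A \emph{loop} is a closed path with at least two steps in which consecutive modes differ. If no loop has negative cost, let $\gamma^*_{i,k}(t)$ be the least cost of a path from $i$ to $k$, with $\gamma^*_{i,i}(t)=0$.

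\begin{theorem}\label{thm:snell}
For finite $\I$, adapted data and $T\le\infty$, system \eqref{eq:implicit} has a solution if and only if, a.s., no loop has negative cost at any time $t<T$. In that case every solution of \eqref{eq:DP} with costs $\gamma^*$ solves \eqref{eq:implicit}. If all loops have positive cost, the two systems have the same solutions.
\end{theorem}
\begin{proof}
Necessity follows by summing $Y_t^i\ge Y_t^j-\gamma_{i,j}(t)$ around a loop.

If no loop has negative cost, the minimum defining $\gamma^*$ is attained on a simple path. So $\gamma^*$ is adapted and satisfies Assumption~\ref{ass}. Hence \eqref{eq:DP} with costs $\gamma^*$ has a solution, by backward induction if $T<\infty$ and by Theorem~\ref{thm:main} if $T=\infty$.

Fix $t$ and $\omega$, and put $a^k=\Psi_k(t)+\rho_t(Y_{t+1}^k)$ and $y^i=\max_k(a^k-\gamma^*_{i,k})$. Then $y^i\ge a^i$, and $y^i\ge y^j-\gamma_{i,j}$ because $\gamma^*_{i,k}\le\gamma_{i,j}+\gamma^*_{j,k}$. If $y^i>a^i$, the maximum is attained at some $k\ne i$. Let $j$ be the second mode on a cheapest simple path from $i$ to $k$. Then
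\[
y^i\le a^k-\gamma_{i,j}-\gamma^*_{j,k}\le y^j-\gamma_{i,j}.
\]
Thus $y$ satisfies \eqref{eq:implicit} at time $t$.

Conversely, let $Y$ solve \eqref{eq:implicit}, and define $a$ and $y$ as before. Summing inequalities along paths gives $Y_t\ge y$. Starting from $i$, move from a mode $l$ with $Y_t^l>a^l$ to a mode $j\ne l$ with $Y^l_t=Y^j_t-\gamma_{l,j}$. A repeated mode would give a loop of cost zero. If all loops have positive cost, the path therefore ends at some $k$ with $Y_t^k=a^k$. Hence $Y^i_t\le a^k-\gamma^*_{i,k}\le y^i$.
\end{proof}

Under the strict triangle inequality, $\gamma^*=\gamma$ and all loops have positive cost. Theorems~\ref{thm:ver} and~\ref{thm:snell} in case (E) with $T<\infty$ then recover the solution of the switching problem given in \cite{M16}.

\subsection{Backward induction over long horizons}
For expected reward, global solutions account for all the limiting behaviour of the algorithm of \cite{M16}.

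\begin{theorem}\label{thm:conv}
In case (E), fix $t\ge0$. There are random variables $\eta_n\to0$, a.s.\ and in $L^1$, with the following property. For every $n>t$ and every $\Gamma\in\X_n$, some global solution $Y$ satisfies
\[
\bigl\|[B_t\cdots B_{n-1}\Gamma]-[Y_t]\bigr\|\le\eta_n.
\]
Consequently, $[B_t\cdots B_{n-1}\Gamma_n]$ converges a.s.\ for every sequence $\Gamma_n\in\X_n$ if and only if $[Y_t]$ is the same for all global solutions.
\end{theorem}
\begin{proof}
For $n>s$ let $\A_s^n$ be the closure of $\Phi_s\cdots\Phi_{n-2}\K_{n-1}$, with $\A_s^{s+1}=\K_s$. These sets are $\F_s$-compact and decrease in $n$. By Lemma~\ref{lem:B}(i), $[B_sY]=[B_s[Y]]$ for $Y\in\X_{s+1}$. Hence $\A_s^n$ contains $[B_s\cdots B_{n-1}\Gamma]$ for all $\Gamma\in\X_n$.

For $n\ge s+2$, the set $\Phi_s\A^n_{s+1}$ is a dense subset of $\A_s^n$. So the sets $\A_s=\bigcap_n\A_s^n$ form an invariant family. For $H\in\K_s$ put
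\[
q_s(H)=\essinf_{H'\in\A_s}\|H-H'\|,\qquad\varepsilon_s^n=\esssup_{H\in\A_s^n}q_s(H)\le2D_s.
\]
By pasting, choose $H_n\in\A_s^n$ with $q_s(H_n)\ge\varepsilon_s^n-1/n$. Lemma~\ref{lem:compact}(i) gives $\liminf_nq_s(H_n)=0$. Since $\varepsilon_s^n$ decreases in $n$, it tends to zero a.s.\ and in $L^1$.

We next show that $\Phi_s\A_{s+1}$ is dense in $\A_s$. Let $H\in\A_s$ and $n\ge s+2$. Choose $H'_n\in\A_{s+1}^n$ with $\|H-\Phi_sH'_n\|\le1/n$. By pasting, choose $H''_n\in\A_{s+1}$ with $\|H'_n-H''_n\|\le\varepsilon^n_{s+1}+1/n$. Lemma~\ref{lem:B}(ii) gives
\[
\|H-\Phi_sH''_n\|\le3/n+2\,\E[\varepsilon^n_{s+1}|\F_s]\longrightarrow0\quad\text{a.s.}
\]
Given $\varepsilon>0$, paste the $H''_n$ according to the first $n$ for which the left side is at most $\varepsilon$. This index is $\F_s$-measurable. By locality we obtain an element of $\Phi_s\A_{s+1}$ within $\varepsilon$ of $H$.

By Lemma~\ref{lem:ML}, every element of $\A_t$ is within $1/n$ of the time-$t$ term of a sequence with $H_s=\Phi_sH_{s+1}$ for all $s$. As in the proof of Theorem~\ref{thm:main}, such a sequence consists of the relative values of a global solution. By pasting, every element of $\A_t^n$ is within $\varepsilon_t^n+1/n$ of an element of $\A_t$. So $\eta_n=\varepsilon_t^n+2/n$ has the required property.

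If $[Y_t]$ is unique, convergence follows. If global solutions $Y,Y'$ have $[Y_t]\ne[Y'_t]$, convergence fails for $\Gamma_n$ equal to $Y_n$ for even $n$ and to $Y'_n$ for odd $n$.
\end{proof}

\section{Limits of the results}\label{sec:limits}
\subsection{Markov models need not have Markov solutions}
The proof of Theorem~\ref{thm:abstract} pastes along events from the whole past. The next result shows that dependence on the past cannot be avoided. Its mechanism is that of Tsirelson's equation \cite{Yor}.

\begin{theorem}\label{thm:markov}
Let $\kappa_t>0$ with $\kappa_t\to\infty$. There are a stationary Markov chain $X$ and a three-mode problem in case (E), in the filtration of $X$, with the following properties. The data at time $t$ are functions of $(t,X_t)$ bounded by $\kappa_t$, and the costs satisfy the strict triangle inequality. No global solution has $[Y_t]$ measurable with respect to $\sigma(X_t)$ for every $t$.
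\end{theorem}
\begin{proof}
Choose integers $K_t\to\infty$ with $K_0=1$, $K_{t+1}-K_t\in\{0,1\}$ and $K_{t+1}\le\kappa_t/\inf_s\kappa_s$. We construct data bounded by $8K_{t+1}$. Multiplication by $\inf_s\kappa_s/8$ then gives the stated bound.

Let $\I=\mathbb Z/3\mathbb Z$. Let $(z_t)_{t\ge-1}$ be uniform on $\I$ and $(\zeta_t)_{t\ge0}$ uniform on $\{\pm1\}$, all independent. Put $X_t=(z_{s-1},\zeta_s)_{s\ge t}$. This is a stationary Markov chain with deterministic transitions, and $\F_t=\sigma(X_0)$ for all $t$. With $\psi_t=(K_{t+1}-K_t)\zeta_t$, define
\[
\Psi_{z_t}(t)=-8K_{t+1},\qquad\Psi_j(t)=\psi_t\one_{\{j=z_t+1\}}+K_t\one_{\{j=z_{t-1}\}}\quad(j\ne z_t).
\]
Every switch costs $2K_t$, with two exceptions when $z_t\ne z_{t-1}$. The switch from $z_t$ to $z_{t-1}$ then costs $K_t$, and each switch out of the third mode costs $3K_t$. Two successive switches cost at least $3K_t$, and at least $4K_t$ if they start from that third mode. So the strict triangle inequality holds.

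Let $Y$ be a global solution. Its coordinates at time $t+1$ differ by at most $3K_{t+1}$, so the maximum defining $Y_t^i$ is never attained at $z_t$. For $j\ne z_t$ put $u^j=\psi_t\one_{\{j=z_t+1\}}+Y^j_{t+1}$. Let $\pi$ exchange $z_{t-1}$ and $z_t$ and fix all other modes. Inspection of the costs gives, for $i\ne z_{t-1}$,
\[
Y_t^i=u^{\pi(i)}\vee(u^{j}-2K_t),\qquad\text{where }j\notin\{z_t,\pi(i)\}.
\]
Let $\epsilon_t=1$ if $z_t=z_{t-1}$ and $\epsilon_t=-1$ otherwise. Then $\pi(z_{t-1}\pm1)=z_t\pm\epsilon_t$. Hence $W_t=Y_t^{z_{t-1}+1}-Y_t^{z_{t-1}-1}$ satisfies
\begin{equation}\label{eq:tsirelson}
W_t=\epsilon_t\bigl((-2K_t)\vee((W_{t+1}+\psi_t)\wedge2K_t)\bigr).
\end{equation}

Suppose that each $W_t$ is $\sigma(X_t)$-measurable, and let $F_t=\{|W_t|=2K_t\}$. By \eqref{eq:tsirelson}, $F_{t+1}\subset F_t$, and $\sgn W_t=\epsilon_t\sgn W_{t+1}$ on $F_{t+1}$. Up to a null set, $F=\bigcap_tF_t$ is a tail event. So $\PP(F)$ is $0$ or $1$.

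\paragraph{Case 1: $\PP(F)=1$.}
Then $\sgn W_0=\epsilon_0\cdots\epsilon_{n-1}\sgn W_n$ for all $n$. Let $f$ be a function of $(z_{s-1},\zeta_s)_{s\le k}$ with $|f|\le1$, and let $n\ge k+2$. Condition on all variables except $z_k,\dots,z_{n-2}$. This fixes $f$, $\epsilon_0,\dots,\epsilon_{k-1}$ and $W_n$.

The conditional mean of $\epsilon_k\cdots\epsilon_{n-1}$ is an entry of $3M^{n-k}$, where $M$ is the $3\times3$ matrix with diagonal entries $1/3$ and other entries $-1/3$. This symmetric matrix has eigenvalues $2/3$, $2/3$ and $-1/3$. Therefore
\[
|\E[f\sgn W_0]|\le3(2/3)^{n-k}\longrightarrow0.
\]
As $k$ and $f$ are arbitrary, $\sgn W_0=0$. This contradicts $|W_0|=2$.

\paragraph{Case 2: $\PP(F)=0$.}
Choose $k$ with $\PP(F_k)\le1/2$. Outside $F_k$ no truncation occurs in \eqref{eq:tsirelson} at times $t\ge k$. On that event,
\[
W_k=\sum_{t=k}^{n-1}\epsilon_k\cdots\epsilon_t\,\psi_t+\epsilon_k\cdots\epsilon_{n-1}W_n.
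\]
The right side thus lies in $[-2K_k,2K_k]$ with probability at least $1/2$. But given all the $z_s$ and $(\zeta_s)_{s\ge n}$, it is a constant plus a simple random walk with $K_n-K_k$ steps. That probability therefore tends to zero as $n\to\infty$, a contradiction.
\end{proof}

\subsection{Three further examples}
\begin{example}[The constant in \eqref{eq:regE} is sharp]
In case (E), with any filtration, take two modes, unit costs, $\Psi_1(t)=0$ and $\Psi_2(t)=2(-1)^t-\varepsilon$ with $0<\varepsilon<1$. Then $D_n=1$. Start in mode $1$. A stay of length $l$ in mode $2$ earns at most $2-\varepsilon l$, so
\[
R_n(\xi)\le\one_{\{\xi_{n-1}=2\}}-\varepsilon\sum_{t=0}^{n-1}\one_{\{\xi_t=2\}}.
\]
Hence $\limsup_n\E R_n(\xi)\le0$, whether or not $\sum_t\PP(\xi_t=2)$ is finite. For odd $n$, one switch at time $n-1$ earns $1-\varepsilon$. So $\E D_n$ in \eqref{eq:regE} cannot be replaced by $c\,\E D_n$ with $c<1$, whichever strategy is used.
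\end{example}

\begin{example}[Compactness of $\I$ cannot be omitted]
Take a deterministic problem with $\I=\{1,2,\dots\}$, unit costs and $\Psi_i(t)=-2\cdot\one_{\{t\ge i\}}$. Suppose that \eqref{eq:DP}, with a supremum in place of the maximum, has a real solution for all $t$. Then $M_t=\sup_j(\Psi_j(t)+Y_{t+1}^j)$ is finite, and
\[
Y_t^i=(\Psi_i(t)+Y^i_{t+1})\vee(M_t-1),\qquad\sup_iY_t^i=M_t.
\]
Since $\Psi\le0$, with equality for $i>t$, we get $M_{t+1}-1\le M_t\le M_{t+1}$. Thus $Y_t^i=M_t-1$ for $t\ge i$, and backward induction gives $Y_t^i=M_i-1$ for $t<i$. It follows that $M_t=\sup_sM_s-1$ for every $t$, which is impossible.
\end{example}

\begin{example}[The benchmark in \eqref{eq:regR} cannot be omitted]
Let $\epsilon_1,\epsilon_2,\dots$ be independent symmetric signs, $\epsilon_0=0$ and $\F_t=\sigma(\epsilon_1,\dots,\epsilon_t)$. Put $\I=\{\pm1\}$ and
\begin{gather*}
\rho_t(U)=\min_{\sigma=\pm1}\E[(1+\sigma\epsilon_{t+1}/3)U|\F_t],\\
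\Psi_j(t)=a_t+j\epsilon_t,\qquad\gamma_{i,j}(t)=(j-i)\epsilon_t+\tfrac16\one_{\{i\ne j\}}.
\end{gather*}
Each $a_t$ is one of the variables $0,\pm\epsilon_1,\dots,\pm\epsilon_t$. Choose them so that for every $L\ge1$ and $\sigma\in\{\pm1\}^L$ there is a horizon $n>L$ with $\sum_{t<n}a_t=-2\sum_{t=1}^L\sigma_t\epsilon_t$. This can be done by visiting the countably many targets in turn. The data and the $D_n$ are uniformly bounded.

Fix $L$, $\sigma$ and such a horizon $n$. Here $J_{0,n}(\xi;0)=\rho_0\cdots\rho_{n-1}(R_n(\xi))$, and
\[
R_n(\xi)=\sum_{t=1}^L(\xi_{t-1}-2\sigma_t)\epsilon_t+\sum_{t=L+1}^{n-1}\xi_{t-1}\epsilon_t-\tfrac16\sum_{t=0}^{n-1}\one_{\{\xi_t\ne\xi_{t-1}\}}.
\]
For every $\xi$, the map $\rho_L\cdots\rho_{n-1}$ sends the middle sum to $v=-(n-1-L)/3$. Let $\E^\sigma$ be the expectation under which $\epsilon_1,\dots,\epsilon_L$ are independent with means $\sigma_t/3$. Dropping the last sum gives
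\[
J_{0,n}(\xi;0)\le v-\tfrac23L+\tfrac13\sum_{t=1}^L\sigma_t\,\E^\sigma\xi_{t-1}.
\]
The strategy with $\xi_{t-1}=\sigma_t$ for $1\le t\le L$, and no later switch, achieves at least $v-L/3-L/6$.

For a fixed $\xi$, the quantity $\E^\sigma\xi_{t-1}$ does not depend on $\sigma_t$. The sum in the last display therefore averages to zero over $\sigma$, and is nonpositive for some $\sigma$. So for every $L$, every strategy falls short of the optimum by at least $L/6$ at some horizon.
\end{example}

\section{Conclusion}
For a compact space of modes, the dynamic programming recursion of optimal switching with signed costs can be solved on the infinite horizon under Assumption~\ref{ass} alone. No relation between the data at different dates is needed. The resulting strategy is optimal at every horizon up to a boundary term, with rewards measured against a benchmark in the risk-aware case. We have proved convergence of backward induction to the set of solutions only for expected reward. We do not know for which other risk mappings an analogue holds.

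\appendix
\section{Supplementary proofs}
\begin{lemma}\label{lem:version}
In both cases (E) and (R), the following hold.
\begin{enumerate}
\item[(i)] Let $U,U'\in L^p(\F)$. If $|U-U'|\le Z\in L^p(\F_t)$, then $|\rho_tU-\rho_tU'|\le Z$. If $U=U'$ on $F\in\F_t$, then $\rho_tU=\rho_tU'$ on $F$.
\item[(ii)] For $X\in\X(A)$ there is a unique $\rho_tX\in\X_t(A)$ such that $(\rho_tX)(a)=\rho_t(X(a))$ a.s.\ for each $a\in A$.
\item[(iii)] If $\alpha$ is $A$-valued and $\F_t$-measurable, then $(\rho_tX)(\alpha)=\rho_t(X(\alpha))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first statement follows from monotonicity and translation invariance. The second is standard in case (E). In case (R) it follows from the first with $Z=\|U-U'\|_{L^\infty}\one_{\Omega\setminus F}$.

(ii) Uniqueness follows from separability of $A$. In case (E), take the Bochner conditional expectation in the separable space $C(A)$. In case (R), $X$ has a non-random bound and a non-random modulus of continuity. By (i), outside one null set in $\F_t$, the map $a\mapsto\rho_t(X(a))$ has the same bound and modulus on a countable dense subset of $A$. Its continuous extension belongs to $\X_t(A)$ by the Arzel\`a--Ascoli theorem. By (i) again, the extension is a version of $\rho_t(X(a))$ at every $a$.

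(iii) If $\alpha$ takes finitely many values, this follows from the second statement in (i). A general $\alpha$ is a uniform limit of such $\F_t$-measurable variables $\alpha_k$, since $A$ is compact. Then $X(\alpha_k)\to X(\alpha)$ in $L^p$, by dominated convergence in case (E) and by the non-random modulus in case (R). The map $\rho_t$ is $1$-Lipschitz on $L^p$, and $(\rho_tX)(\alpha_k)\to(\rho_tX)(\alpha)$ a.s. The identity therefore passes to the limit.
\end{proof}

\begin{thebibliography}{99}
\bibitem{APS} D.~Abreu, D.~Pearce and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58 (1990), 1041--1063.
\bibitem{AGW} M.~Akian, S.~Gaubert and C.~Walsh. The max-plus Martin boundary. \emph{Doc. Math.} 14 (2009), 195--240.
\bibitem{Artstein} Z.~Artstein. A note on Fatou's lemma in several dimensions. \emph{J. Math. Econom.} 6 (1979), 277--282.
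\bibitem{BES} E.~Babaei, I.~V.~Evstigneev and K.~R.~Schenk-Hopp\'e. A multidimensional Fatou lemma for conditional expectations. \emph{Positivity} 25 (2021), 1543--1549.
\bibitem{BCP} E.~Bayraktar, A.~Cosso and H.~Pham. Ergodicity of robust switching control and nonlinear system of quasi variational inequalities. arXiv:1501.04477.
\bibitem{Bourbaki} N.~Bourbaki. \emph{General Topology, Chapters 1--4}. Springer, 1989.
\bibitem{BB} H.~Br\'ezis and F.~E.~Browder. A general principle on ordered sets in nonlinear functional analysis. \emph{Adv. Math.} 21 (1976), 355--364.
\bibitem{DHP} B.~Djehiche, S.~Hamad\`ene and A.~Popier. A finite horizon optimal multiple switching problem. \emph{SIAM J. Control Optim.} 48 (2009), 2751--2770.
\bibitem{Halkin} H.~Halkin. Necessary conditions for optimal control problems with infinite horizons. \emph{Econometrica} 42 (1974), 267--272.
\bibitem{HU} F.~Hiai and H.~Umegaki. Integrals, conditional expectations, and martingales of multivalued functions. \emph{J. Multivariate Anal.} 7 (1977), 149--182.
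\bibitem{KS} Yu.~Kabanov and C.~Stricker. A teachers' note on no-arbitrage criteria. In \emph{S\'eminaire de Probabilit\'es XXXV}, Springer, 2001, 149--152.
\bibitem{M16} R.~Martyr. Dynamic programming for discrete-time finite horizon optimal switching problems with negative switching costs. \emph{Adv. Appl. Probab.} 48 (2016). arXiv:1411.3981.
\bibitem{M16b} R.~Martyr. Finite-horizon optimal multiple switching with signed switching costs. \emph{Math. Oper. Res.} 41 (2016). arXiv:1411.3971.
\bibitem{MMP} R.~Martyr, J.~Moriarty and M.~Perninge. Discrete-time risk-aware optimal switching with non-adapted costs. \emph{Adv. Appl. Probab.} 54 (2022). arXiv:1910.04047.
\bibitem{MZ} M.~Musiela and T.~Zariphopoulou. Portfolio choice under dynamic investment performance criteria. \emph{Quant. Finance} 9 (2009), 161--170.
\bibitem{Neveu} J.~Neveu. \emph{Discrete-Parameter Martingales}. North-Holland, 1975.
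\bibitem{RRM} L.~Rabern, B.~Rabern and M.~Macauley. Dangerous reference graphs and semantic paradoxes. \emph{J. Philos. Logic} 42 (2013), 727--765.
\bibitem{Yor} M.~Yor. Tsirel'son's equation in discrete time. \emph{Probab. Theory Related Fields} 91 (1992), 135--152.
\bibitem{Y01} A.~Yushkevich. Optimal switching problem for countable Markov chains: average reward criterion. \emph{Math. Methods Oper. Res.} 53 (2001), 1--24.
\bibitem{YG} A.~Yushkevich and E.~Gordienko. Average optimal switching of a Markov chain with a Borel state space. \emph{Math. Methods Oper. Res.} 55 (2002), 143--159.
\end{thebibliography}
\end{document}
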